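# A Short Derivation of the Diagram Expansion of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the formula that expresses the expected test loss of SGD, at every order in the learning rate, as a sum over diagrams. A change of learning rate can be cancelled exactly by nudging the updates, and no gradient depends on the nudge to its own update. These two facts give a closed form for every derivative in the learning rate. One application of the product rule then produces the diagrams. The argument composes no power series, uses no recursion on trees, and treats all batch sizes, epoch counts and shuffling schemes together.

## 1. Introduction

Each step of stochastic gradient descent (SGD) evaluates a gradient at a point that depends on all earlier steps. The final loss is therefore a deeply nested function of the learning rate. Theorem 1 of *A Space-Time Approach to Analyzing Stochastic Gradient Descent*, cited below as [ST], describes its expected Taylor coefficients as sums over trees with tied nodes. The work in proving that theorem lies in undoing the nesting.

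We avoid this work by adding an auxiliary vector, a **nudge**, to each update. One identity turns a derivative in the learning rate into derivatives in the nudges. After using it $d$ times, we may **set the learning rate to zero before differentiating anything**. The iterates are then partial sums of nudges, and no nesting remains.

The whole proof is in Appendix A.1–A.2. It uses the chain rule, the product rule and the number of rearrangements of a sequence.

The formula printed in [ST] needs conventions for time order, for counting and for batch normalization. Section 2 states those that agree with the calculations in [ST]. Appendix B shows that the more literal readings give wrong coefficients.

### 1.1. Related Work

Roberts (2018) and Smith et al. (2021) expand discrete-time SGD to low order in the learning rate. The all-orders formula studied here comes from [ST], which writes $T$ steps as a product of $T$ non-commuting Taylor operators, each containing a frozen gradient. That product must be multiplied out, its nested derivatives distributed, and its batch gradients split into samples. [ST] illustrates the passage to diagrams on an example. Tenka (2020) develops such a perturbative theory at length. As we recall it, that treatment starts from the same operator product and weights diagrams by automorphism counts.

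Tree expansions go back to Cayley (1857) and, for Runge–Kutta methods, to Butcher (1963). A run of SGD is one step of an explicit additive Runge–Kutta method, so the colored trees of Araújo et al. (1997) offer a second route. The simplest proof of Butcher's expansion that we know is Bornemann's (2002). It inducts on the order, substitutes tree series into Taylor's formula, and regroups tuples of subtrees. To reach the present theorem, one must also convert its recursively defined coefficients into counts of maps. A third route applies the composition theorem for B-series at each step; Butcher et al. (2024) give a recent proof of that theorem. All three routes carry a full expansion from one step or order to the next. The only identity we iterate, equation (7), contains no trees and no combinatorial coefficients.

Our ingredients are classical. Exchanging a parameter derivative for a translation derivative, and then iterating, is Laplace's (1777) method for proving Lagrange's inversion theorem. At zero learning rate, our Key Lemma is a smooth, unit-Jacobian case of multivariate Lagrange inversion (Good, 1960) in its Abhyankar–Gurjar form (see Zhao, 2009, Theorem 3.1). Gessel (1987) and Abdesselam (2002) interpret such formulas through graphs made of trees and cycles. Auxiliary sources, and the removal of cycles by causality, are familiar from the formalism that grew out of Martin et al. (1973). We assume none of these results. Our contribution is to apply Laplace's method to an entire SGD run, where causality reduces it to a few lines. We know of no earlier proof of the diagram formula along these lines.

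## 2. Background and Notation

### 2.1. The Scenery: Losses and Tensors

Weight space is $\mathbb R^m$, with a fixed initial point $\theta_0$. The learning rate is a constant symmetric matrix $\eta^{\mu\nu}$. Repeated Greek indices are summed, and $\nabla^\mu=\eta^{\mu\nu}\nabla_\nu$. We write $[d]=\{1,\dots,d\}$.

Sample losses are i.i.d. smooth random functions. As in [ST], all moments of their values and derivatives are finite and smooth in $\theta$.

### 2.2. The Script: Schedules

A schedule, called a structure set in [ST], is a finite set $S$ of *slots* with a total preorder and an equivalence relation. A slot is one use of one training sample. We write $i<j$ when $i$ lies in a strictly earlier batch than $j$, and $i\sim j$ when the two slots use the same sample. Every choice of batches, epochs and sample order is a schedule. For random shuffling independent of the data, condition on $S$ and average afterwards.

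Let $\mathcal F(S)=S\sqcup\{*\}$, where the *test slot* $*$ is later than all others and uses a fresh sample. Write $l_j$ for the loss at slot $j$. Equivalent slots have equal losses, and distinct classes have independent losses.

With learning rate $h\eta$, the weight seen by slot $j\in\mathcal F(S)$ is

$$
\theta_j=\theta_0-h\sum_{i<j}g_i,\qquad g_i^\mu=w_i\,\nabla^\mu l_i(\theta_i). \tag{1}
$$

The $w_i$ are arbitrary constants. Taking $w_i=1$ sums each batch, and taking $w_i=1/B$ averages batches of size $B$. The output of SGD is $\theta_*$.

### 2.3. The Cast: Diagrams and Histories

A *diagram* $D$ is a tree with root $r$ and parent map $p$, together with an equivalence relation on its nodes in which the root is alone in its class. Equivalent nodes are called *tied*. Give each class an independent sample loss, and let $l_v$ be the loss at node $v$. The *value* of $D$ is

$$
\operatorname{val}(D)=\mathbb E\Big[(\nabla_{(r)}l_r)\prod_{v\ne r}\nabla_{(v)}\nabla^{\mu_v}l_v\Big],
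\qquad \nabla_{(v)}=\prod_{u:\,p(u)=v}\nabla_{\mu_u}, \tag{2}
$$

with every factor evaluated at $\theta_0$. Thus each edge differentiates its two ends and contracts them with $\eta$. The value is finite and depends only on the isomorphism class of $D$.

A *morphism* $f:D\to\mathcal F(S)$ is a map on nodes such that

- $f(r)=*$;
- $f(v)<f(p(v))$ for each $v\neq r$;
- $u\sim v$ if and only if $f(u)\sim f(v)$.

A *history* of order $d$ is a pair of maps $p:[d]\to[d]\cup\{r\}$ and $f:[d]\to S$ with $f(v)<f(p(v))$ for all $v$, where $f(r)=*$. Time increases strictly along $p$, so $p$ has no cycles and defines a tree rooted at $r$. Tying $u$ to $v$ when $f(u)\sim f(v)$ gives a diagram $D(p,f)$. A history is therefore the same thing as a diagram on the nodes $[d]\cup\{r\}$ together with a morphism. Put $w_f=\prod_{v\neq r}w_{f(v)}$.

Fix a listing of the slots. A history is *sorted* if $f(1),\dots,f(d)$ follow that listing, with repeats allowed. For an isomorphism class $D$, the symbol $\sum_{f:D\to\mathcal F(S)}$ denotes the **sum over sorted histories with $D(p,f)\cong D$**. In this count, nodes that share a slot are distinguished as first, second, and so on. This is the count used in equations (2)–(3) of [ST].

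### 2.4. The Goal: Taylor Coefficients

Following [ST], we average the formal Maclaurin series term by term. The *order $\eta^d$ contribution to the expected test loss* is

$$
c_d=\frac1{d!}\,\mathbb E\Big[\partial_h^d\,l_*(\theta_*)\big|_{h=0}\Big].
$$

Section 4.3 relates these coefficients to the expectation at positive $h$.

## 3. Nudge Calculus for SGD

### 3.1. Role of Nudges

Fix the losses. Give each slot $i\in S$ a nudge $z_i\in\mathbb R^m$, and replace (1) by

$$
\theta_j=\theta_0+\sum_{i<j}(z_i-h\,g_i),\qquad g_i^\mu=w_i\,\nabla^\mu l_i(\theta_i). \tag{3}
$$

Solving batch by batch gives a unique trajectory $(\theta_j)_{j\in\mathcal F(S)}$, smooth in $(h,z)$. Ordinary SGD is the case $z=0$.

An *observable* is a smooth function of the trajectory alone, regarded through (3) as a function of $(h,z)$. Examples are $l_*(\theta_*)$, each $g_i^\mu$, and any product of observables. Write $\partial_{i\mu}=\partial/\partial z_i^\mu$.

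**Key Lemma.** *For every observable $F$, every $d\geq0$ and all $(h,z)$,*

$$
\partial_h^dF=(-1)^d\sum_{f:[d]\to S}\partial_{f(1)\mu_1}\cdots\partial_{f(d)\mu_d}\Big(g_{f(1)}^{\mu_1}\cdots g_{f(d)}^{\mu_d}\,F\Big). \tag{4}
$$

For example, take $d=2$, $F=l_*(\theta_*)$, $w_i=1$ and $(h,z)=(0,0)$. In $\partial_{i\mu}\partial_{j\nu}(g_i^\mu g_j^\nu F)$, both derivatives can act on $F$. If $i<j$, the first can instead act on $g_j$, and symmetrically if $j<i$. Hence

$$
\tfrac12\partial_h^2F=\tfrac12\sum_{i,j}(\nabla^\mu l_i)(\nabla^\nu l_j)(\nabla_\mu\nabla_\nu l_*)+\sum_{i<j}(\nabla^\mu l_i)(\nabla_\mu\nabla^\nu l_j)(\nabla_\nu l_*).
$$

These are the two rooted trees with two edges. At every order, **the parent of a node is the factor on which its derivative acts**.

### 3.2. Formula for the Test Loss

**Theorem 1** ([ST], Theorem 1). *For every schedule $S$ and every $d\geq 0$,*

$$
c_d=(-1)^d\sum_D\ \sum_{f:D\to\mathcal F(S)}w_f\,\Big(\prod_{i\in S}\frac1{|f^{-1}(i)|!}\Big)\operatorname{val}(D), \tag{5}
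$$

*where $D$ runs over the isomorphism classes of diagrams with $d$ edges.*

For singleton or summed batches, $w_f=1$, and (5) is the formula displayed in [ST]. Averaging batches of size $B$ gives $w_f=B^{-d}$.

One may prefer to fix one representative of each diagram and count all its morphisms as distinct maps. The correct weight is then the following.

**Corollary 1.** *Let $\operatorname{Aut}D$ be the group of permutations of the nodes of $D$ that preserve its root, edges and ties. Then*

$$
c_d=(-1)^d\sum_D\frac{\operatorname{val}(D)}{|\operatorname{Aut}D|}\sum_{f\in\operatorname{Hom}(D,\mathcal F(S))}w_f. \tag{6}
$$

## 4. Consequences and Applications

### 4.1. One-Epoch SGD

Take $N$ singleton batches of distinct samples, listed in time order. Suppose a sorted $f$ occupies $k$ slots with multiplicities $d_1,\dots,d_k$. There are $\binom Nk$ choices of slots. Each node chooses any later node as its parent, so there are $\prod_{a=1}^k(1+d_{a+1}+\dots+d_k)^{d_a}$ parent maps.

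| Multiplicities | Choices of slots | Weight | Parent maps | Shapes, ignoring the root |
|---|---|---|---|---|
| $(1,1,1)$ | $\binom N3$ | $1$ | $6$ | 4 paths, 2 stars |
| $(2,1)$ | $\binom N2$ | $1/2$ | $4$ | 2 paths, 2 stars |
| $(1,2)$ | $\binom N2$ | $1/2$ | $3$ | 2 paths, 1 star |
| $(3)$ | $N$ | $1/6$ | $1$ | 1 star |

*Table 1. Sorted histories of order three.*

The three stars in the middle rows each have two tied leaves, so their values agree. We recover the counts $(4+2)+(2+2+3)+(1)$ and the weights in Appendix C of [ST].

### 4.2. Training Loss and Momentum

The proof never uses the assumption that the test sample is fresh. To expand the loss on the training sample in slot $k$, declare $*\sim k$ and allow ties to the root. Then (5) holds as written.

For momentum, multiply the $i$th summand of (3) by a constant $\kappa_{ji}$. Heavy-ball momentum with parameter $\beta$, started at rest, has $\kappa_{ji}=1+\beta+\dots+\beta^{t-1}$ when $j$ comes $t$ batches after $i$. The proof of the Key Lemma is unchanged. At $h=0$, the derivative $\partial_{i\mu}$ now acts on functions of $\theta_j$ as $\kappa_{ji}\nabla_\mu$ for $i<j$. Each history in (5) therefore gains the factor $\prod_{v\in[d]}\kappa_{f(p(v)),f(v)}$.

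### 4.3. Positive Learning Rates

The moment assumptions alone do not make the expected test loss finite. On $\mathbb R$, take sample losses $e^{\theta^4}+\xi\theta$ with $\xi$ standard normal, and take $\theta_0=0$ and $\eta=1$. After one step, the expected test loss is $\mathbb E\,e^{h^4\xi^4}=\infty$ for every $h>0$. This is why Theorem 1 concerns the formal series. One integrability condition makes that series asymptotic.

**Proposition 1.** *Suppose $\mathbb E[l_*(\theta_*)^2]$ is bounded for $h$ in some interval $[0,h_0]$ with $h_0>0$. Then for every $n$,*

$$
\mathbb E\,l_*(\theta_*)=\sum_{d=0}^nc_dh^d+O(h^{n+1})\qquad\text{as }h\downarrow0 .
$$

Appendix C contains the proof. Theorem 1 does not depend on it.

## 5. Conclusion

The diagram formula follows from two properties of SGD: **nudges can cancel a change of learning rate**, and **a nudge affects only later gradients**. Together they give (4). The product rule supplies the edges, shared samples supply the ties, and sorting supplies the factorials.

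## References

[ST] Anonymous. A space-time approach to analyzing stochastic gradient descent. Manuscript submitted to *ICML*.

Abdesselam, A. A physicist's proof of the Lagrange–Good multivariable inversion formula. arXiv:math/0208174, 2002.

Araújo, A., Murua, A., and Sanz-Serna, J. M. Symplectic methods based on decompositions. *SIAM Journal on Numerical Analysis*, 1997.

Bornemann, F. Runge–Kutta methods, trees, and Mathematica. arXiv:math/0211049, 2002.

Butcher, J. C. Coefficients for the study of Runge–Kutta integration processes. *Journal of the Australian Mathematical Society*, 1963.

Butcher, J. C., Mitsui, T., Miyatake, Y., and Sato, S. On the B-series composition theorem. arXiv:2409.08533, 2024.

Cayley, A. On the theory of the analytical forms called trees. *Philosophical Magazine*, 1857.

Evans, L. C. *Partial Differential Equations*, 2nd edition. American Mathematical Society, 2010.

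Gessel, I. M. A combinatorial proof of the multivariable Lagrange inversion formula. *Journal of Combinatorial Theory, Series A*, 1987.

Good, I. J. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proceedings of the Cambridge Philosophical Society*, 1960.

Laplace, P.-S. Mémoire sur l'usage du calcul aux différences partielles dans la théorie des suites. *Mémoires de l'Académie Royale des Sciences de Paris*, 1777.

Martin, P. C., Siggia, E. D., and Rose, H. A. Statistical dynamics of classical systems. *Physical Review A*, 1973.

Roberts, D. SGD implicitly regularizes generalization error. *NeurIPS Workshop on Integration of Deep Learning Theories*, 2018.

Smith, S. L., Dherin, B., Barrett, D. G. T., and De, S. On the origin of implicit regularization in stochastic gradient descent. arXiv:2101.12176, 2021.

Tenka, S. C. A perturbative analysis of stochastic descent. S.M. thesis, MIT, 2020.

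Zhao, W. New proofs for the Abhyankar–Gurjar inversion formula and the equivalence of the Jacobian conjecture and the vanishing conjecture. arXiv:0907.3991, 2009.

## A. Derivation of the Diagram Formula

### A.1. Proof of the Key Lemma

Fix $(h,z)$, and let $\bar g_i$ be the value of $g_i$ there. Since

$$
(z_i+\varepsilon\bar g_i)-(h+\varepsilon)\bar g_i=z_i-h\bar g_i,
$$

the trajectory at $(h,z)$ also solves (3) at $(h+\varepsilon,z+\varepsilon\bar g)$. By uniqueness, $F(h+\varepsilon,z+\varepsilon\bar g)=F(h,z)$. Differentiating at $\varepsilon=0$ gives the first equality in

$$
\partial_hF=-\sum_{i\in S}g_i^\mu\,\partial_{i\mu}F=-\sum_{i\in S}\partial_{i\mu}\big(g_i^\mu F\big). \tag{7}
$$

The second holds because $g_i$ depends only on nudges strictly earlier than $i$.

Each $g_i^\mu F$ is again an observable, and $\partial_h$ commutes with $\partial_{i\mu}$. Applying (7) $d$ times therefore gives (4). ∎

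### A.2. Proof of Theorem 1

In (4), take $F=l_*(\theta_*)$ and $h=0$. Then $\theta_j=\theta_0+\sum_{i<j}z_i$. So $\partial_{i\mu}$ acts on a function of $\theta_j$ as $\nabla_\mu$ if $i<j$, and as zero otherwise.

The product in (4) has one factor for each node $u\in[d]\cup\{r\}$, with $F$ belonging to $r$. The factor of $u$ is a function of $\theta_{f(u)}$. The product rule sums over all ways to assign each derivative $\partial_{f(v)\mu_v}$ to a factor $p(v)$. The resulting term vanishes unless $f(v)<f(p(v))$ for all $v$, that is, unless $(p,f)$ is a history.

At $z=0$, the term of a history is $w_f$ times the bracket in (2), with the loss $l_{f(v)}$ at node $v$. These losses are equal within each class of $D(p,f)$ and i.i.d. across classes. Taking expectations and dividing by $d!$ gives

$$
c_d=\frac{(-1)^d}{d!}\sum_{\text{histories }(p,f)}w_f\operatorname{val}\big(D(p,f)\big). \tag{8}
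$$

The sequence $f(1),\dots,f(d)$ has $d!/\prod_i|f^{-1}(i)|!$ distinct rearrangements, exactly one of which is sorted. Renumbering the nodes shows that all of them give the same sum over $p$. Keep the sorted one with this multiplicity, and group terms by isomorphism class. The result is (5). ∎

### A.3. Proof of Corollary 1

By the orbit–stabilizer theorem, exactly $d!/|\operatorname{Aut}D|$ diagrams on $[d]\cup\{r\}$ with root $r$ are isomorphic to $D$. Each contributes $\operatorname{val}(D)\sum_{f\in\operatorname{Hom}(D,\mathcal F(S))}w_f$ to the sum in (8). ∎

## B. Counting Conventions vs Direct Calculation

Take $m=1$, $\eta=1$, $w_i=1$, and let every sample loss equal one deterministic function $l$. All derivatives below are evaluated at $\theta_0$.

**Edges must advance strictly in time.** One step gives $c_2=\frac12(l')^2l''$. The tree with two tied leaves already supplies this amount. Allowing a parent and child to share a slot would add it a second time. Proposition 1 of [ST] also excludes such terms.

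**The factorial weights go with sorted histories.** Two steps, at inequivalent slots, give

$$
\theta_*=\theta_0-2h\,l'+h^2\,l'l''-\tfrac12h^3\,(l')^2l'''+O(h^4).
$$

Substituting into $l$ yields

$$
c_2=3(l')^2l'',\qquad c_3=-2(l')^2(l'')^2-\tfrac{11}6(l')^3l'''.
$$

Both agree with (5). Two other readings of its inner sum fail.

- Suppose we kept the factorial weights and counted all morphisms of a fixed representative. At order two, the chain would contribute $1$, the tree with two tied leaves $2\cdot\frac12$, and the tree with two untied leaves $2$. The total would be $4$ instead of $3$.
- Suppose we kept those weights and counted morphisms up to automorphism, without distinguishing nodes that share a slot. The coefficient of $(l')^2(l'')^2$ would be $-(\frac12+\frac12)$ instead of $-2$.

## C. Remainder of the Series

We prove Proposition 1. Let $\mathcal B$ be the closed unit ball about $\theta_0$, and set

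$$
K=1+\max_{j\in\mathcal F(S)}\ \max_{0\le k\le n+2}\ \sup_{\mathcal B}|\nabla^kl_j|.
$$

Morrey's inequality (Evans, 2010, §5.6.2) gives, for $q>m$ and smooth $\phi$,

$$
\sup_{\mathcal B}|\phi|^q\le C_{m,q}\int_{\mathcal B}\big(|\phi|^q+|\nabla\phi|^q\big).
$$

Apply it with even $q$ to the components of $\nabla^kl_j$, and take expectations. The moments on the right are continuous on $\mathcal B$, so every moment of $K$ is finite.

Let $R$ be $l_*(\theta_*)$ minus its random Maclaurin polynomial of degree $n$. We must show $\mathbb E R=O(h^{n+1})$. Take $0<h\le\min(1,h_0)$, put $a=\|\eta\|\sum_i|w_i|$, and let $A$ be the event $haK\le1$.

On $A$, equation (1) shows batch by batch that all iterates lie in $\mathcal B$ at every rate in $[0,h]$. Differentiate (1) up to $n+1$ times in the rate, again batch by batch. This bounds $|\partial_h^{n+1}l_*(\theta_*)|$ on that interval by $Q(K)$, where $Q$ is a deterministic polynomial independent of $h$. Taylor's theorem gives

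$$
\mathbb E\big[|R|\,\mathbf 1_A\big]\le \mathbb E[Q(K)]\,h^{n+1}.
$$

The second moment of $R$ is bounded uniformly in $h$. This follows from the hypothesis and from the fact that the Maclaurin coefficients are polynomials in derivatives of the losses at $\theta_0$. Markov's inequality gives $\mathbb P(A^c)\le(ha)^{2n+2}\,\mathbb EK^{2n+2}$. By Cauchy–Schwarz, $\mathbb E[|R|\,\mathbf 1_{A^c}]=O(h^{n+1})$. ∎
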